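# A Classification of Linear Convexity Properties for Monotone Operators

Claude

*Autonomous unpublished manuscript*

In reflexive spaces, the domain and the image of a maximal monotone operator have convex closures. Zălinescu [15] found a further convexity property, that of $\operatorname{gph}S-\operatorname{gph}(-T)$. All these sets have the form $L_1(\operatorname{gph}S_1)+\dots+L_m(\operatorname{gph}S_m)$ with $L_i$ linear, so one may ask which families $(L_i)$ give a convexity property for all maximal monotone $S_i$. We answer this, for operators on reflexive spaces, by a condition on $m$ quadratic forms. It is necessary and sufficient for near convexity of the sum when the target space is finite dimensional, for convexity of its weak closure in general, and for convexity of its norm closure when $m=2$. A stronger condition characterizes, for every $m$, the families for which the Fitzpatrick functions determine the norm closure. A uniform version of that condition suffices for the intrinsic core.

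All spaces are real. For a reflexive Banach space $X$, we write $\mathfrak M(X)$ for the class of maximal monotone operators $X\rightrightarrows X^*$. On $Z:=X\times X^*$ we put
$$c(x,x^*):=\langle x,x^*\rangle,\qquad (x,x^*)\cdot(u,u^*):=\langle x,u^*\rangle+\langle u,x^*\rangle,$$
so that $c(z+z')=c(z)+z\cdot z'+c(z')$. This product identifies $Z$ with its dual, as in [13]. The Fitzpatrick function [5] of $S\in\mathfrak M(X)$ is the convex function $\varphi_S(z):=\sup_{a\in\operatorname{gph}S}(z\cdot a-c(a))$. The gap
$$g(z):=\varphi_S(z)-c(z)=-\inf_{a\in\operatorname{gph}S}c(a-z)$$
is nonnegative and vanishes on $\operatorname{gph}S$. For a set $E$, we denote by ${}^{ic}E$ its intrinsic core if $\operatorname{aff}E$ is closed, and the empty set otherwise. In finite dimensions, $E$ is *nearly convex* if it contains the relative interior of $\operatorname{co}E$.

We fix reflexive Banach spaces $X_1,\dots,X_m$, a Banach space $Y$, and continuous linear maps $L_i:Z_i=X_i\times X_i^*\to Y$. Given $S_i\in\mathfrak M(X_i)$, set
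$$A_i:=\operatorname{gph}S_i,\qquad R:=\sum_iL_i(A_i),\qquad D:=\sum_iL_i(\operatorname{dom}\varphi_{S_i}).$$
Then $D$ is convex and contains $R$. Elements of $Y^*$ are denoted by $y$. Define $L_i^*:Y^*\to Z_i$ by $z\cdot L_i^*y=\langle L_iz,y\rangle$, and let
$$q_i(y):=c(L_i^*y),\qquad \Gamma:=\{y\in Y^*\mid q_i(y)\le0\text{ for all }i\}.$$
With $q_i^\pm:=\max\{\pm q_i,0\}$, we consider four conditions.

**(C)** If the segment $[y,y']$ lies in $\Gamma$ and $q_j(y)<0$, then $L_j^*y'\in\mathbb R\,L_j^*y$.

**(S)** Every $q_i$ vanishes on $\Gamma$.

**(P)** $\sum_iq_i^-\le\kappa\sum_iq_i^+$ on $Y^*$ for some $\kappa\ge1$.

**(W)** $\sum_i\lambda_iq_i\ge0$ on $Y^*$ for some $\lambda_1,\dots,\lambda_m>0$.

Clearly (W) ⇒ (P) ⇒ (S) ⇒ (C). We shall see that none of these implications can be reversed.

The familiar convexity properties fall under (W). For domains and images [8], [11], and for differences of domains [13], every $q_i$ is zero. For $\operatorname{gph}S-\operatorname{gph}(-T)$, treated in [15] and by Yao [14], we have $q_1=-q_2=c$. For the image of the Kuhn–Tucker operator, studied by Bùi [2], again $q_1+q_2=0$.

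Conditions (S) and (P) are modelled on the row sufficient matrices of Cottle, Pang and Venkateswaran [3] and the $P_*$-matrices of [7]. A precedent for characterizing a linear map by testing it against all monotone nonlinearities is the unique solvability theorem of Sandberg and Willson [12]. We have not found condition (C), or the classification problem, in the literature.

Renorming $X$, we may suppose that $X$ and $X^*$ are locally uniformly convex. The duality map $J$ is then single-valued and continuous, and $\langle x_k-x,Jx_k-Jx\rangle\to0$ implies $x_k\to x$ (see [16, Ch. 32]). Put $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. By Rockafellar's surjectivity theorem [10], applied to translates of $S\in\mathfrak M(X)$, the set $\operatorname{gph}S$ meets $w+\operatorname{gph}(-J)$ for each $w\in Z$. The first lemma collects what we need about this Minty parametrization.

**Lemma 1.** *The intersection above is a single point $\rho(w)$, and $\rho$ is a continuous retraction of $Z$ onto $\operatorname{gph}S$. For $w,w',n\in Z$, $b\in\operatorname{dom}\varphi_S$ and $t>0$,*
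$$(w-w')\cdot(\rho(w)-\rho(w'))\ge c(w-w'),\tag{1}$$
$$n\cdot(\rho(w+tn)-b)\ge t\,c(n)-t^{-1}\big(g(b)+\|w-b\|^2\big),\tag{2}$$
$$\tfrac12\|\rho(w)-w\|^2\le g(w).\tag{3}$$
*In particular, $c(n)\le0$ whenever $a\mapsto n\cdot a$ is bounded above on $\operatorname{gph}S$.*

**Proof.** For $v\in\operatorname{gph}(-J)$ we have $c(v)=-\frac12\|v\|^2$. Hence, for $d\in Z$,
$$c(v+d)\le-\tfrac12\|v\|^2+\|v\|\|d\|+\tfrac12\|d\|^2\le\|d\|^2.\tag{4}$$
Let $w+v$ and $w'+v'$ belong to $\operatorname{gph}S$, with $v,v'\in\operatorname{gph}(-J)$. Comparing $w'+v'$ with a fixed point of the graph and using (4), we see that $v'$ stays bounded when $w'$ does. Monotonicity of $J$ and of $S$ gives
$$0\le-c(v-v')\le c(w-w')+(w-w')\cdot(v-v').$$
This yields (1) and, by the properties of $J$, uniqueness and continuity. Uniqueness shows that $\rho$ fixes the graph, and (3) follows from $g(w)\ge-c(v)$.

Finally, write $a:=\rho(w+tn)=w+tn+v$. By (4),
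$$c(a-b)-t\,n\cdot(a-b)+t^2c(n)=c(v+w-b)\le\|w-b\|^2.$$
Since $c(a-b)\ge-g(b)$, we get (2). Letting $t\to\infty$ gives the last assertion. □

We write $\rho_i$ and $g_i$ for the retraction and the gap of $S_i$. Note that (C) passes from $(L_i)$ to $(\Pi L_i)$ for every continuous linear map $\Pi$ on $Y$, because $(\Pi L_i)^*=L_i^*\Pi^*$.

The next lemma is the main step. In place of the Fenchel duality used in [15], it relies on Brouwer's theorem, with weights that depend on the direction.

**Lemma 2.** *If $\dim Y<\infty$ and (C) holds, then $R$ is nearly convex.*

**Proof.** Translating the graphs, assume that $0\in A_i$. Composing the $L_i$ with a projection onto $\operatorname{span}R$, assume that $Y=\mathbb R^d=\operatorname{aff}R$ with $d\ge1$. Let $u\in\operatorname{int}(\operatorname{co}R)$, and let $\Sigma$ be the Euclidean unit sphere of $Y^*=\mathbb R^d$. Put
$$n_i(y):=L_i^*y,\qquad \sigma_i(y):=\sup_{a\in A_i}n_i(y)\cdot a.$$
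The point $u$ is interior to the convex hull of finitely many points of $R$. So there are finite sets $F_i\subset A_i$ and $\eta>0$ such that, with $s_i(n):=\max_{b\in F_i}n\cdot b$,
$$\sum_is_i(n_i(y))\ge\langle u,y\rangle+3m\eta\qquad\forall y\in\Sigma.\tag{5}$$

*Step 1.* For $y\in\Sigma$ let $I(y):=\{i\mid q_i(y)\ge0\}$. Call $y$ *critical* if $\sigma_i(y)<\infty$ for every $i\in I(y)$. We claim that for each $j$ there is a finite union $N_j$ of one-dimensional subspaces of $Z_j$ such that
$$y\text{ critical},\quad j\notin I(y)\quad\Longrightarrow\quad n_j(y)\in N_j.\tag{6}$$
Indeed, let $y,y'$ be critical with $I(y)=I(y')=I$ and $j\notin I$. For $i\in I$, the convex function $\sigma_i$ is finite on $[y,y']$, so $q_i\le0$ there by Lemma 1. For $i\notin I$, we have $q_i<0$ near $y$. Thus $[y,y+\varepsilon(y'-y)]\subset\Gamma$ for small $\varepsilon>0$, and (C) gives $n_j(y')\in\mathbb R\,n_j(y)$. As there are only finitely many sets $I$, the claim follows.

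*Step 2.* There are continuous maps $b_j:\Sigma\to A_j$ such that
$$n_j(y)\in N_j\quad\Longrightarrow\quad n_j(y)\cdot b_j(y)\ge s_j(n_j(y))-\eta.\tag{7}$$
If $N_j$ is empty, take $b_j=0$. Otherwise $N_j$ consists of finitely many rays $\mathbb R_+\nu$ with $\|\nu\|=1$. For each of them choose $b_\nu\in F_j$ with $\nu\cdot b_\nu=s_j(\nu)$, and set
$$\beta(\tau\nu):=\min\{\tau/\varepsilon,1\}\,b_\nu\qquad(\tau\ge0).$$
Extend $\beta$ by Tietze's theorem to a continuous map $Z_j\to\operatorname{span}F_j$, and let $b_j:=\rho_j\circ\beta\circ n_j$.

Suppose that $n_j(y)=\tau\nu$. If $\tau\ge\varepsilon$, then $n_j(y)\cdot b_j(y)=s_j(n_j(y))$. If $\tau<\varepsilon$, both these numbers are $O(\varepsilon)$, uniformly in $y$, because $\rho_j$ is bounded on the compact set $\operatorname{co}(F_j\cup\{0\})$. So (7) holds for small $\varepsilon$.

*Step 3.* For $k\ge1$ define continuous maps on $\Sigma$ by
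$$t_i^k(y):=\frac{\eta}{q_i^-(y)+1/k},\qquad a_i^k(y):=\rho_i\big(b_i(y)+t_i^k(y)n_i(y)\big),$$
and put $h_i^k(y):=n_i(y)\cdot a_i^k(y)$. Since $t_i^kq_i\ge-\eta$, inequality (2) with $w=b=b_i(y)$ gives
$$h_i^k(y)\ge n_i(y)\cdot b_i(y)-\eta.\tag{8}$$
In particular, the $h_i^k$ are uniformly bounded below.

We claim that, for some $k$,
$$\sum_ih_i^k(y)>\langle u,y\rangle\qquad\forall y\in\Sigma.\tag{9}$$
If not, choose $y_k$ violating (9), and pass to a subsequence with $y_k\to y$. For $i\in I(y)$ we have $t_i^k(y_k)\to\infty$. Applying (2) with $w=b_i(y_k)$ and an arbitrary $b\in A_i$, we obtain
$$\liminf_kh_i^k(y_k)\ge\sigma_i(y)-\eta\qquad\forall i\in I(y).\tag{10}$$
If $y$ is not critical, it follows that $\sum_ih_i^k(y_k)\to\infty$, which is impossible. If $y$ is critical, use (10) for $i\in I(y)$ and (6)–(8) for the other indices. We get $\liminf_kh_i^k(y_k)\ge s_i(n_i(y))-2\eta$ for every $i$. By (5), this again contradicts the choice of $y_k$.

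*Step 4.* Fix $k$ as in (9) and define
$$\Phi(\tau y):=\sum_iL_i\rho_i(\tau a_i^k(y))\qquad(0\le\tau\le1,\ y\in\Sigma).$$
This is a continuous map from the closed unit ball into $R$. By (9), $\langle\Phi(y)-u,y\rangle>0$ on $\Sigma$. Brouwer's theorem gives a zero of $\Phi-u$, and so $u\in R$. □

For the converse we need graphs with prescribed peaks. For $\varepsilon>0$ let $K_\varepsilon:=\{(s,r)\in\mathbb R^2\mid r\le-\varepsilon|s|\}$, a closed convex cone.

**Lemma 3.** *Let $e,n\in Z$ with $c(n)<0$, and let $Mz:=(z\cdot e,z\cdot n)$. Let $E=\{0\}$, or let $E=\{(1,0),(-1,0)\}$ and $e\notin\mathbb Rn$. Then there is $S\in\mathfrak M(X)$ such that $E\subset M(\operatorname{gph}S)\subset E+K_\varepsilon$ for all small $\varepsilon>0$.*

**Proof.** Write $X=X'\oplus X''$ with $X'$ finite dimensional and $X''$ closed, so that the $X$-components of $e,n$ lie in $X'$ and their $X^*$-components vanish on $X''$. Taking the product of an operator on $X'$ with the zero operator on $X''$ preserves maximality and the image under $M$. So we may assume that $d:=\dim X<\infty$.

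The form $c$ has signature $(d,d)$ on $Z$, and $(d,d-1)$ on $n^\perp:=\{z\mid z\cdot n=0\}$. Hence the vectors $p\in n^\perp$ with $c(p)>0$ form a nonempty open cone in $n^\perp$. If $e\notin\mathbb Rn$, one of them satisfies $p\cdot e=1$. Put $F:=\{0\}$ in the first case and $F:=\{p,-p\}$ in the second. Choose a $d$-dimensional subspace $Z_+\subset n^\perp$, containing $F$, on which $c$ is positive definite. Measure distances in $Z_+$ by $\sqrt c$, and set
$$A:=\{z+\gamma\operatorname{dist}(z,F)\,n\mid z\in Z_+\},\qquad\gamma:=|c(n)|^{-1/2}.$$
The set $A$ is monotone because the distance function is nonexpansive. It is maximal because each point of $Z$ differs from a point of $A$ by a vector of $Z_+^\perp$, where $c$ is negative definite.

Clearly $E=M(F)\subset M(A)$. Let $a=z+\gamma\delta n\in A$, where $\delta$ is the distance from $z$ to a nearest point $f\in F$. Then $(a-f)\cdot n=2\gamma c(n)\delta$, while $|(a-f)\cdot e|\le C\delta$ with $C$ independent of $a$. Thus $M(a-f)\in K_\varepsilon$ for all small $\varepsilon$. □

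We shall also use the following remark. If $c$ vanishes on a subspace $N\subset Z$, then every maximal monotone extension $A$ of $N$ satisfies
$$a\cdot n=0\qquad\forall a\in A,\ n\in N,\tag{11}$$
since $c(a)-\tau\,a\cdot n=c(a-\tau n)\ge0$ for all real $\tau$.

**Theorem 4.** *The following statements are equivalent:*

1. *Condition (C) holds.*
2. *The set $\Pi(R)$ is nearly convex for all $S_i\in\mathfrak M(X_i)$, all $d$ and all continuous linear $\Pi:Y\to\mathbb R^d$.*
3. *The weak closure of $R$ is convex for all $S_i\in\mathfrak M(X_i)$.*
4. *The set $\operatorname{cl}\Pi(R)$ is convex for all $S_i\in\mathfrak M(X_i)$ and all continuous linear $\Pi:Y\to\mathbb R^2$.*

*In particular, when $\dim Y<\infty$, the set $R$ is nearly convex for all $S_i$ if and only if (C) holds.*

**Proof.** Lemma 2 gives 1 ⇒ 2. If 2 holds and $u\in\operatorname{co}R$, then $\Pi u\in\operatorname{cl}\Pi(R)$ for every $\Pi$ of finite rank. So $u$ is in the weak closure of $R$, and 3 follows. If 3 holds, then $\operatorname{co}\Pi(R)=\Pi(\operatorname{co}R)\subset\operatorname{cl}\Pi(R)$, which gives 4.

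Suppose now that (C) fails for $y,y'$ and $j$. Then $L_j^*y$ and $L_j^*y'$ are linearly independent, so $y$ and $y'$ span a plane. Each $q_i$ either vanishes on this plane or has at most two zeros on $[y,y']$. Choose $y_0\in[y,y']$ at which all the forms of the second kind are negative; $q_j$ is one of them. Complete $y_0$ to a basis $y_0,y_1$ of the plane, and let $\Pi u:=(\langle u,y_1\rangle,\langle u,y_0\rangle)$. Then
$$\Pi L_iz=(z\cdot L_i^*y_1,\ z\cdot L_i^*y_0).$$
For the forms of the first kind, (11) provides $S_i$ with $\Pi L_i(A_i)=\{0\}$. For the remaining $i\ne j$, use Lemma 3 with $E=\{0\}$. For $j$, use it with $E=\{\pm(1,0)\}$. Adding, we obtain for small $\varepsilon$
$$\{\pm(1,0)\}\subset\Pi(R)\subset\{\pm(1,0)\}+K_\varepsilon.$$
The set on the right is closed and does not contain the origin. Hence 4 fails. □

Already in the plane this gives convexity properties outside (W).

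**Corollary 5.** *Let $m\ge2$ and $\ell>0$. For $k=1,\dots,m$, let $(e_k,e_k')$ be the standard basis of $\mathbb R^2$ rotated by $k\pi/m$. The sum*
$$\sum_{k=1}^m\{se_k+f_k(s)e_k'\mid s\in\mathbb R\}$$
*is nearly convex for all $\ell$-Lipschitz functions $f_k:\mathbb R\to\mathbb R$ if and only if $\ell\le\cot\frac{\pi}{2m}$.*

**Proof.** By Minty's parametrization, the summands are exactly the sets $L_k(\operatorname{gph}S)$ with $S\in\mathfrak M(\mathbb R)$, where $L_k(x,x^*):=(x+x^*)e_k+\ell(x-x^*)e_k'$. Here
$$q_k(y)=\langle e_k,y\rangle^2-\ell^2\langle e_k',y\rangle^2.$$
The $L_k$ are invertible, so (C) holds exactly when the cone $\Gamma$ has empty interior. A nonzero $y$ belongs to $\Gamma$ if and only if it makes an angle of at least $\operatorname{arccot}\ell$ with every line $\mathbb Re_k$. The largest possible angle to the nearest of these lines is $\pi/(2m)$, and Theorem 4 applies. □

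Let $m\ge3$ in this example. For $\ell>1$ every $q_k$ has negative trace, so (W) fails. For $1<\ell<\cot\frac\pi{2m}$ we have $\Gamma=\{0\}$, so (P) holds by compactness. For $\ell=\cot\frac\pi{2m}$, condition (C) holds but (S) fails.

We turn to the norm closure. The next proof adapts an idea from [3], where row sufficiency forces the stationary points of the complementarity gap to be solutions. We use the Fitzpatrick gap, and replace stationary points by minimizing sequences.

**Theorem 6.** *One has $\operatorname{cl}R=\operatorname{cl}D$ for all $S_i\in\mathfrak M(X_i)$ if and only if (S) holds.*

**Proof.** Assume (S). On the reflexive space $\prod_iZ_i$ put $La:=\sum_iL_ia_i$ and $G(a):=\sum_ig_i(a_i)$. For $\mu>0$ define
$$V(z):=\inf_a\big\{G(a)+\mu\|L(a-z)\|\big\}.$$
This function is finite, and $|V(z+h)-V(z)|\le\mu\|Lh\|$. A real Lipschitz function on a reflexive space is Fréchet differentiable on a dense set (Preiss [9]). Let $z$ be such a point for $V$. By the Hahn–Banach theorem, $V'(z)h=\langle Lh,y\rangle$ for some $y\in Y^*$.

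Let $(a^k)$ be a minimizing sequence for $V(z)$, with errors $\varepsilon_k\to0$. Testing $V(z+h)$ with $a^k+h$ gives
$$G(a^k+h)-G(a^k)\ge\langle Lh,y\rangle-o(\|h\|)-\varepsilon_k,\tag{12}$$
where the term $o(\|h\|)$ does not depend on $k$.

Fix $i$ and put $n:=L_i^*y$. Write
$$d_k:=\rho_i(a_i^k+n)-a_i^k=n+v_k,\qquad v_k\in\operatorname{gph}(-J).$$
The numbers $g_i(a_i^k)$ are bounded and $c(d_k)\ge-g_i(a_i^k)$, so $(d_k)$ is bounded by (4). Since $\varphi_{S_i}$ is convex and $a_i^k+d_k\in A_i$,
$$g_i(a_i^k+\theta d_k)\le(1-\theta)g_i(a_i^k)+\theta(1-\theta)c(d_k)\qquad(0<\theta<1).$$
Apply (12) to the vector $h$ whose $i$-th component is $\theta d_k$ and whose other components are zero. Divide by $\theta$, let $k\to\infty$, and then let $\theta\to0$. As $c(d_k)-n\cdot d_k=c(v_k)-c(n)\le-c(n)$, we obtain
$$0\le\limsup_kg_i(a_i^k)\le-q_i(y).$$

This holds for every $i$. Hence $y\in\Gamma$, and (S) gives $g_i(a_i^k)\to0$ for all $i$. By (3), $\operatorname{dist}(a_i^k,A_i)\to0$, so $V(z)\ge\mu\operatorname{dist}(Lz,R)$. By density and continuity this inequality holds for every $z$. Since $V\le G$ and $\mu$ is arbitrary, $Lz\in\operatorname{cl}R$ whenever $G(z)<\infty$. Thus $D\subset\operatorname{cl}R$.

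Conversely, let $y\in\Gamma$ with $q_j(y)<0$, and put $n_i:=L_i^*y$. For each $i$ there is $S_i$ with $0\in A_i\subset n_i^\perp$. If $c(n_i)=0$, this follows from (11). If $n_i=(x_0,x_0^*)$ and $c(n_i)<0$, take $S_ix:=-c(n_i)^{-1}\langle x,x_0^*\rangle x_0^*$. Then $y$ vanishes on $R$. However, $\varphi_{S_j}(n_j)=0$, so $L_jn_j\in D$, while $\langle L_jn_j,y\rangle=2q_j(y)\ne0$. □

As an illustration, take $X_i=\mathbb R$ and $R=\operatorname{Im}(M+S_1\times\dots\times S_m)$ for an $m\times m$ matrix $M$. Then $q_i(y)=y_i(M^\top y)_i$, and (S) says that $M$ is row sufficient. If every $S_i$ is the normal cone operator of $\mathbb R_+$, then $R$ is closed and $\operatorname{dom}\varphi_{S_i}=\mathbb R_+\times\mathbb R_-$. We recover the result of [3] that a feasible linear complementarity problem with a row sufficient matrix is solvable. Theorem 6 shows that row sufficiency is exactly what is needed for this to persist, up to closure, for all $S_i$.

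For two operators the norm closure is classified completely.

**Corollary 7.** *Let $m=2$. The set $\operatorname{cl}R$ is convex for all $S_1,S_2$ if and only if (C) holds. This happens exactly when, after possibly exchanging the indices, one of the following holds:*

(a) *condition (W);*

(b) *$q_1\ge0$, and on the subspace $N:=\{y\mid q_1(y)=0\}$ either $q_2\ge0$ or $L_2^*$ has rank at most one;*

(c) *both $L_1$ and $L_2$ have rank at most one.*

**Proof.** A convex norm closure is also the weak closure, so (C) is necessary by Theorem 4.

Assume (C). If $q_1(y)<0$ and $q_2(y)<0$ for some $y$, then $\Gamma$ is a neighbourhood of $y$, and (C) gives (c). Otherwise the cone $(q_1,q_2)(Y^*)$, which is convex by Dines' theorem [4], misses the open negative quadrant. Separation gives $\lambda_1q_1+\lambda_2q_2\ge0$ with $\lambda_1,\lambda_2\ge0$ not both zero. So either (a) holds or, say, $q_1\ge0$. In the latter case, if $q_2(y)<0$ for some $y\in N$, then $\Gamma$ contains a neighbourhood of $y$ in $N$. Hence (C) gives (b).

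It remains to prove convexity in each case. Case (a) and the first alternative of (b) imply (S), so Theorem 6 applies. The graphs are connected by Lemma 1, so in case (c) the set $R$ is a sum of two intervals.

In the second alternative of (b), the set $C:=\operatorname{cl}L_1(A_1)$ is convex by Theorem 6 with $m=1$. By Lemma 1, every functional bounded above on $C$ lies in $N$. Thus $C+N_\perp=C$, where $N_\perp\subset Y$ is the annihilator of $N$. Modulo $N_\perp$ the map $L_2$ has rank at most one, so $L_2(A_2)+N_\perp$ is convex. Therefore $\operatorname{cl}R=\operatorname{cl}(C+L_2(A_2)+N_\perp)$ is convex. □

Our last theorem concerns the intrinsic core. Its proof is a Galerkin argument of the kind used for pseudomonotone operators [1], with weights selected by a minimax argument.

**Theorem 8.** *Assume (P), and let $S_i\in\mathfrak M(X_i)$. Every set $E$ with $R\subset E\subset D$ satisfies*
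$$\operatorname{cl}E=\operatorname{cl}D,\qquad{}^{ic}E={}^{ic}D.$$

**Proof.** The first equality follows from Theorem 6. If ${}^{ic}E\neq\emptyset$, then $\operatorname{aff}E$ is closed and so equals $\operatorname{aff}D$. This gives ${}^{ic}E\subset{}^{ic}D$. A nonempty ${}^{ic}D$ has the same affine hull as $D$ and is its own intrinsic core. So it suffices to prove that ${}^{ic}D\subset R$.

Let $q:=(q_1,\dots,q_m)$, and let $\Omega\subset\mathbb R^m$ be the cone of all limits of $q(h_\alpha)$ along bounded weak\*-null nets in $Y^*$. From
$$q_i(y+h)=q_i(y)+\langle L_iL_i^*y,h\rangle+q_i(h)\tag{13}$$
we get $\operatorname{cl}q(Y^*)+\Omega\subset\operatorname{cl}q(Y^*)$. By iteration, $q(y)+\operatorname{co}\Omega\subset\operatorname{cl}q(Y^*)$ for each $y$. Condition (P) says that $\max_{t\in[1,\kappa]^m}\langle t,\xi\rangle\ge0$ for $\xi\in\operatorname{cl}q(Y^*)$. The minimax theorem therefore gives, for each $y$, some $t\in[1,\kappa]^m$ with $\langle t,q(y)+\omega\rangle\ge0$ for all $\omega\in\operatorname{co}\Omega$. This $t$ satisfies $\langle t,q(y)\rangle\ge0$ and belongs to the compact convex set
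$$\Lambda:=\{t\in[1,\kappa]^m\mid\langle t,\omega\rangle\ge0\ \ \forall\omega\in\Omega\}.$$
A partition of unity now provides a norm continuous map $t(\cdot):Y^*\to\Lambda$ with $\langle t(y),q(y)\rangle\ge-1$.

Put $\Psi_t(y):=\sum_iL_i\rho_i(t_iL_i^*y)\in R$. This map is norm continuous in $(t,y)$, and (1) gives
$$\langle\Psi_t(y')-\Psi_t(y),y'-y\rangle\ge\langle t,q(y'-y)\rangle.\tag{14}$$
Let $u\in{}^{ic}D$, so that $Y_0:=\mathbb R_+(D-u)$ is a closed linear subspace. Consider those $y$ for which
$$\langle\Psi_{t(y)}(y)-u,y\rangle\le0.\tag{15}$$
For such $y$ and for $d=\sum_iL_ib_i$ with $b_i\in\operatorname{dom}\varphi_{S_i}$, inequality (2) with $w=0$ gives
$$\langle d-u,y\rangle\le1+\sum_i\big(g_i(b_i)+\|b_i\|^2\big).$$
By the uniform boundedness principle, there is $r_0$ such that (15) implies $\|y|_{Y_0}\|\le r_0$.

Let $B$ be the closed ball of $Y^*$ with centre $0$ and radius $r>r_0$. A continuous variational inequality on a nonempty compact convex set in finite dimensions has a solution [6]. So each finite dimensional subspace $F\subset Y^*$ contains a point $y_F\in B$ such that, with $t_F:=t(y_F)$,
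$$\langle\Psi_{t_F}(y_F)-u,y'-y_F\rangle\ge0\qquad\forall y'\in F\cap B.$$
Taking $y'=0$ shows that $y_F$ satisfies (15). Order the subspaces by inclusion. Along a subnet, $y_F\to y\in B$ weak\*, $t_F\to t\in\Lambda$ and $q(y-y_F)\to\omega\in\Omega$. Moreover, $\|y|_{Y_0}\|\le r_0$.

For $y'\in B$ and $F\ni y'$, inequality (14) gives
$$\langle\Psi_{t_F}(y')-u,y'-y_F\rangle\ge\langle t_F,q(y'-y_F)\rangle.$$
Passing to the limit with the help of (13), we get
$$\langle\Psi_t(y')-u,y'-y\rangle\ge\langle t,q(y'-y)+\omega\rangle\ge\langle t,q(y'-y)\rangle.$$
Replace $y'$ by $y+\theta(y'-y)$, divide by $\theta$ and let $\theta\downarrow0$. Then $e:=\Psi_t(y)-u\in Y_0$ satisfies $\langle e,y'-y\rangle\ge0$ for all $y'\in B$. Hence $-r\|e\|\ge\langle e,y\rangle\ge-r_0\|e\|$. So $e=0$ and $u\in R$. □

One may take $E=R$, $E=\operatorname{co}R$, or $E=\sum_iL_i(\operatorname{dom}f_i)$ for arbitrary representatives $f_i$ of $S_i$ in the sense of [15]. The case $q_1=-q_2=c$ thus contains [15, Th. 3, Cor. 5], as well as Yao's answer [14] to the problem posed there.

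Condition (P) cannot be replaced by (S) in Theorem 8. Let $H=\ell^2$ and $Y=H\times H$, and let $K$ be a compact, injective, self-adjoint operator on $H$. Take
$$X_1=H,\quad L_1=\mathrm{Id},\quad S_1x=\|x\|x,\qquad X_2=Y,\quad L_2(a,a^*)=(K\times K)(a+a^*).$$
Then $q_2(y)=\|(K\times K)y\|^2$, so $\Gamma=\{0\}$ and (S) holds. By Minty's theorem, $R=\operatorname{gph}S_1+(\operatorname{Im}K\times\operatorname{Im}K)$ for any $S_2$. The set $\operatorname{co}(\operatorname{gph}S_1)$ contains every plane $\mathbb Re\times\mathbb Re$, so $\operatorname{co}R=Y$. Yet $(0,x^*)\notin R$ when $x^*\notin\operatorname{Im}K$.

The results above leave one case of the classification of closures undecided.

**Open problem.** Let $m\ge3$ and $\dim Y=\infty$. If (C) holds but (S) fails, is the norm closure of $R$ always convex?

By Theorem 4, this amounts to asking whether the norm and weak closures of $R$ coincide.
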